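\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\SW}{\cR_{\mathrm{SW}}}
\newcommand{\sH}{\mathsf H}
\newcommand{\sI}{\mathsf I}
\newcommand{\E}{\mathbb E}
\newcommand{\vep}{\varepsilon}
\newcommand{\QED}{\hspace*{\fill}$\Box$}

\title{\bf The Price of Separating Slepian--Wolf Coding\\ from Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} \ Correlated sources can be multicast over an acyclic network whenever Han's cut condition holds, provided that the source code and the network code are decoded jointly. A separated scheme, in which the network must deliver prescribed coded bits to each sink, may need larger capacities. Ramamoorthy, Jain, Chou and Effros called the required factor the price of separation. We prove that the worst-case price for $p$ sources, over all acyclic networks with any number of sinks, is $\Theta(2^p\log p)$. The lower bound holds against arbitrary nonlinear network codes with vanishing error. The upper bound is attained by a linear network code that does not depend on the source statistics. With at most $q$ sinks, the worst-case price is $\mu=\min\{q,\ p\log q,\ 2^p\log p\}$ to within a factor $O(\log^2\mu)$, and it is exactly $q$ when $p\ge 2q$. We also identify the sources that never incur a loss, and answer a question of Han on separation and polymatroids.

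{\bf Index terms:} \ network coding, correlated sources, multicast, Slepian--Wolf coding, price of separation, capacity function, polymatroid

\section{Introduction}

The theorem of Slepian and Wolf \cite{sw} tells how many bits must be collected from each of several correlated sources. The theorem of Ahlswede, Cai, Li and Yeung \cite{acly} tells how many bits a network can multicast. Han \cite{han09} joined the two in a single matching condition between conditional entropy rates and minimum cuts, which decides whether all the sources can be reproduced at all the sinks. For memoryless sources, Ho {\em et al.} \cite{ho} had obtained the direct part by random linear coding.

These schemes decode the source code and the network code together. One would prefer a {\em separated} system: the sources are compressed into bits, the network delivers some of these bits to each sink, and the sink runs a Slepian--Wolf decoder. With one sink nothing is lost in this way \cite{han80}. Ramamoorthy, Jain, Chou and Effros \cite{rjce} showed the same for two sources and two sinks, and found counterexamples with three sources or three sinks. They introduced the {\em price of separation}, the factor by which the capacities must be raised for a separated system to work. Han \cite{han09} singled out separation as a central and largely unsolved problem for networks with correlated sources. Later work includes his sequel \cite{han10} and low-complexity schemes based on common information \cite{scm}. To our knowledge, the growth of the price with the number of sources has remained unknown.

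This paper determines it. For $p$ sources the price is bounded, however large the network and however many the sinks, and its worst value is of order
\[
2^p\log p .
\]
The two factors have simple meanings. There are $2^p-1$ Slepian--Wolf inequalities, and any one of them can be met at all the sinks at a cost of $O(\log p)$. The converse shows that, up to a constant, a separated system may have to pay this cost afresh for every inequality. We also estimate the price as a function of both the number of sources and the number of sinks; there a polylogarithmic gap remains.

The converse is the harder part, because a sink is not required to decode any {\em particular} bits. Any bits from the right sources will do, and different sinks may choose differently. The same freedom appears in networks with non-uniform demands \cite{cb,cfs} and in pliable index coding \cite{bf}. We construct a network in which it is almost worthless. The proof borrows three ideas: the telescoping of entropy per edge from multilevel coding \cite{pet,yz}, a sampling argument from locally decodable codes \cite{kt}, and a Poisson version of the Friedgut--Kalai--Naor theorem \cite{fkn}.

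Section \ref{s:pre} fixes the model. Section \ref{s:main} states and proves the main result, and Section \ref{s:ex} treats two examples. Section \ref{s:exact} gives necessary and sufficient conditions for separation without loss.

\section{Preliminaries and Notations}\label{s:pre}

Logarithms are to base $2$. For a vector $(R_s)$ we write $R(S)=\sum_{s\in S}R_s$.

\medskip
\noindent\qquad{\em A. Communication networks}

A network $\cN$ is a finite acyclic directed graph whose edges are noiseless links of capacities $c_e\ge0$. It has disjoint sets $\Phi$ of source nodes and $\Psi$ of sinks, and no edge enters $\Phi$. For $S\subset\Phi$ and $t\in\Psi$, let $\rho_t(S)$ be the value of a minimum cut separating $S$ from $t$. The {\em capacity function} is
\[
\rho_{\cN}(S)=\min_{t\in\Psi}\rho_t(S).
\]
Each $\rho_t$ is a polymatroid, that is, nondecreasing, submodular and zero on $\emptyset$. We write $\lambda\cN$ for $\cN$ with every capacity multiplied by $\lambda$.

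\medskip
\noindent\qquad{\em B. Sources}

The source $X_\Phi=(X_s)_{s\in\Phi}$ is jointly stationary and ergodic with finite alphabets. In terms of entropy rates, put
\[
\sigma(S)=H(X_S|X_{\Phi\setminus S}),\qquad H_0=H(X_\Phi).
\]
The Slepian--Wolf region $\SW$ consists of all $R\ge0$ with $R(S)\ge\sigma(S)$ for every $S\subset\Phi$. We call $X_\Phi$ {\em feasible} on $\cN$ if
\begin{equation}\label{han}
\sigma(S)\le\rho_{\cN}(S)\qquad(\forall S\subset\Phi).
\end{equation}
This is Han's condition for transmissibility by joint coding \cite[Theorem 3.1]{han09}. It holds if and only if, for every sink $t$, some $R\in\SW$ satisfies $R(S)\le\rho_t(S)$ for all $S$ \cite[Theorem 5.1]{han09}.

\medskip
\noindent\qquad{\em C. Separation}

A {\em plan} is a finite family of messages. Each message $m$ has an origin in $\Phi$, a rate $w_m>0$, and a set of sinks to which it is addressed. Let $R^t_s$ be the total rate of the messages from $s$ that are addressed to $t$.

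Take the messages independent and uniform on $\lceil2^{nw_m}\rceil$ values. In a network code of length $n$, each edge carries one of at most $2^{n(c_e+\tau)}$ signals. This signal is an arbitrary function of the messages or signals available at the tail of the edge. The plan is {\em deliverable} if, for every $\tau>0$, there are such codes with which every sink recovers the messages addressed to it, with error probability tending to $0$ as $n\to\infty$.

\begin{definition}[{\it price of separation}]
The source $X_\Phi$ is {\em separable} on $\cN$ if some deliverable plan has $R^t\in\SW$ for every $t\in\Psi$. The {\em price} of a feasible pair $(X_\Phi,\cN)$ is the infimum of all $\lambda\ge1$ such that $X_\Phi$ is separable on $\lambda\cN$. We denote by $\eta(p,q)$ the supremum of the price over feasible pairs with at most $p$ sources and at most $q$ sinks, and set $\eta(p)=\sup_q\eta(p,q)$. \QED
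\end{definition}

\begin{remark}
The condition $R^t\in\SW$ is necessary for $t$ to recover the source from its messages. With an arbitrarily small margin in rate it is also sufficient, by independent random binning \cite{cover}. As in \cite{rjce}, each sink may have its own rate vector and its own selection of bits. We put no limit on the total number of bits that a source encoder produces. The narrower notion of \cite{han09}, with one rate vector for all sinks, is treated in Section \ref{s:exact}. \QED
\end{remark}

\begin{remark}
By network equivalence \cite{kem}, the deliverable plans are unchanged if the links are independent discrete memoryless channels of capacities $c_e$. Our results therefore apply to such noisy networks too. \QED
\end{remark}

\medskip
\noindent\qquad{\em D. Limiting entropies}

Let a plan be deliverable. Choose codes with $n\to\infty$, $\tau\to0$ and vanishing error. Pass to a subsequence along which all joint entropies of messages and edge signals, divided by $n$, converge. We denote the limits by $\sH$ and the corresponding mutual informations by $\sI$. They obey all Shannon inequalities.

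Let $Z_K$ be the signals on an edge set $K$, and let
\[
M(K)=\{m:\ \sH(m|Z_K)=0\}
\]
be the set of messages that $K$ {\em determines}. Since the messages are independent, a set $U$ of messages has $\sH(U)=w(U)$. Hence
\begin{equation}\label{basic}
w(M(K))\le \sH(Z_K),\qquad w(M(K)\cap M(K'))\le \sI(Z_K;Z_{K'}).
\end{equation}
Also, $\sH(Z_K)$ is at most the capacity of any edge set separating $K$ from $\Phi$. Independence and Fano's inequality give one more fact.

\begin{quote}
(F) Suppose that $K$ is reachable only from sources in $A\subset\Phi$. Suppose that each input of $t$ is either a function of $Z_K$ or is reachable only from sources outside $A$. Then every message from $A$ addressed to $t$ lies in $M(K)$.
\end{quote}

\medskip
\noindent\qquad{\em E. Linear codes}

\begin{lemma}[cf. Koetter and M\'edard \cite{km}]\label{l:lin}
Let the capacities be integers, and let each source $s$ emit $d_s$ field symbols. Over every sufficiently large finite field there is a linear code such that, for all $t\in\Psi$ and $S\subset\Phi$, the transfer matrix from the symbols of $S$ to $t$ has rank
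\[
\min_{A\subset S}\{\rho_t(A)+d(S\setminus A)\}.
\]
\end{lemma}

Indeed, this is the value of a maximum flow. No code has larger rank, and routing along the flow shows that a minor of this order is a nonzero polynomial in the coding coefficients. Over a large field, finitely many such polynomials can be made nonzero simultaneously.

\section{Main Result}\label{s:main}

\begin{theorem}\label{t:main}
There are absolute constants $c,C>0$ such that the following hold for all $p,q\ge2$.

1) With no limit on the number of sinks,
\begin{equation}\label{main1}
c\,2^p\log p\ \le\ \eta(p)\ \le\ C\,2^p\log p .
\end{equation}

2) With $\mu=\min\{q,\ p\log q,\ 2^p\log p\}$,
\begin{equation}\label{main2}
\frac{c\,\mu}{(\log\mu)^2}\ \le\ \eta(p,q)\ \le\ C\mu .
\end{equation}

3) If $p\ge2q$, then $\eta(p,q)=q$. \QED
\end{theorem}

\begin{remark}
The explicit bounds obtained below are
\[
\frac{2^p\log(p/2)}{18000}\le\eta(p)\le2^{p+1}(\lceil\log p\rceil+1).
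\]
In the range $p^2<q\le2^{2^{p/4}}$ the proof improves (\ref{main2}) to
\[
c\,\frac{p\log q}{\log\log q}\le\eta(p,q)\le C\,p\log q .
\]
We have not closed the gap in (\ref{main2}). \QED
\end{remark}

\begin{remark}
All the lower bounds use memoryless sources. The source used for (\ref{main1}) has components of widely different entropies, and its network has very many sinks. Sources with few nontrivial Slepian--Wolf inequalities are much cheaper to separate; see Example 2. \QED
\end{remark}

\noindent{\em Proof of Theorem \ref{t:main}}

\medskip
{\em 1. Converse part:}

The lower bound in 3) is Example 1 of Section \ref{s:ex}. The other lower bounds use the following network.

\medskip
{\em a) The component network.} Fix an integer $L\ge2$ and put $k=2L^2$. Let $\Omega$ be the set of arrays $\omega=(\omega_{i,b})$, with $1\le i\le L$, $b\in\{0,1\}$ and entries in $\{1,\dots,k\}$. For a binary word $P=P_1\cdots P_j$ with $0\le j\le L$, let $\pi_P(\omega)$ be $\omega$ with the coordinates $(i,1-P_i)$, $i\le j$, deleted.

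For each $P$ and each value of $\pi_P(\omega)$ there is an edge $e(P,\omega)$ of capacity $1$, with its own tail and head. If $|P|=L$, its tail is fed from a common input node. If $|P|<L$, its tail is fed from the heads of $e(P0,\omega)$ and $e(P1,\omega)$. This is well defined because $\pi_{Pb}(\omega)$ is a function of $\pi_P(\omega)$. All feeding edges have capacity $1$. The edges $e(\emptyset,\omega)$ are the {\em outputs}, and we identify them with the points of $\Omega$. A sink {\em observes} an output if it has a unit edge from the head of that output.

A {\em block} of type $P$ and level $j=|P|$ is obtained by letting the coordinates $(i,P_i)$, $i\le j$, vary and fixing all the others. It consists of $k^j$ outputs. For $j<L$, letting $(j+1,0)$ and $(j+1,1)$ vary as well gives a {\em plane}, which is a $k\times k$ array of blocks of type $P$. The rows and columns of a plane are called {\em lines}; they are blocks of types $P0$ and $P1$. Two distinct blocks in one line of a plane are {\em neighbors}. A {\em patch} is the subarray formed by $L$ rows and $L$ columns of a plane. For blocks and patches, $|\cdot|$ counts outputs.

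\begin{lemma}\label{l:cut}
The input node is joined to the outputs of a block $B$ by $|B|$ edge-disjoint paths. It is separated from a patch $W$ by at most $3|W|/L$ unit edges.
\end{lemma}

{\em Proof.} Extend the type of $B$ to a word of length $L$. For each prefix $Q$ of this word, $\pi_Q$ is injective on $B$. So the paths through the edges $e(Q,\omega)$, $\omega\in B$, are disjoint.

Let $W$ consist of blocks of type $P$. A path to $\omega\in W$ uses $e(P0,\omega)$, or $e(P1,\omega)$, or $e(Q_i,\omega)$ for some $i\le|P|$, where $Q_i=P_1\cdots P_{i-1}(1-P_i)$. On $W$, the maps $\pi_{P0}$ and $\pi_{P1}$ take $|W|/L$ values each, and each $\pi_{Q_i}$ takes $|W|/k$ values. The total is at most $|W|(2/L+L/k)\le3|W|/L$. \QED

A {\em bank} consists of $N$ disjoint copies of this network with a common input node. Define a measure $\nu$ on the blocks of a bank by spreading the mass $k^{-j}/L$ uniformly over the blocks of level $j$, for $0\le j<L$. Define $\nu^*$ by spreading the mass $k^{-j}/L^3$ uniformly over the patches made of blocks of level $j$. Then
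\[
\int|B|\,d\nu=\int|W|\,d\nu^*=1,\qquad \nu^*\{W: B\text{ is a block of }W\}=\nu(B).
\]

In Lemmas \ref{l:three} and \ref{l:scales}, the bank is part of a network $\cN$, and we fix a plan that is deliverable on $\lambda\cN$. For an edge set $G$ and a block $B$, let $J_G(B)$ be the set of messages in $M(G\cup B)$ that also lie in $M(G\cup B')$ for some neighbor $B'$ of $B$.

\begin{lemma}\label{l:three}
\mbox{}

(i) For every edge set $G$, $\ \int\sH(J_G(B)\,|\,Z_G)\,d\nu\le4\lambda/L$.

(ii) $\int\sH(Z_W)\,d\nu^*\le3\lambda/L$.

(iii) If no two blocks of a family $\Gamma$ are neighbors, then the patches having a block in $\Gamma$ have $\nu^*$-measure at least $\nu(\Gamma)/2$.
\end{lemma}

{\em Proof.} (i) Let $h_j$ be the average of $\sH(Z_B|Z_G)/k^j$ over the blocks of level $j$. Then $h_0\le\lambda$ and $h_L\ge0$. For a line $\ell=B_1\cup\dots\cup B_k$,
\[
\Delta(\ell):=\sum_i\sH(Z_{B_i}|Z_G)-\sH(Z_\ell|Z_G)=\sum_i\sI(Z_{B_i};Z_{B_1\cup\dots\cup B_{i-1}}|Z_G).
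\]
The $i$-th term on the right is at least the entropy, given $Z_G$, of the messages that lie both in $M(G\cup B_i)$ and in $M(G\cup B_{i'})$ for some $i'<i$. Add the same bound for the reverse order. This gives
\[
2\Delta(\ell)\ge\sum_i\sH(J^\ell_G(B_i)|Z_G),
\]
where $J_G^\ell$ is defined like $J_G$ but with neighbors in $\ell$ only.

A uniform block of level $j$, together with a uniform choice of one of its two lines, yields a uniform block of level $j+1$. The average of $\Delta(\ell)$ is thus $k^{j+1}(h_j-h_{j+1})$. Since $J_G(B)$ is the union of two sets $J_G^\ell(B)$, the average of $\sH(J_G(B)|Z_G)$ at level $j$ is at most $4k^j(h_j-h_{j+1})$. Multiply by $k^{-j}/L$ and sum over $j$.

(ii) This follows from Lemma \ref{l:cut}.

(iii) A plane contains at most $k$ blocks of $\Gamma$, in distinct rows and columns. Given that a uniform patch contains one of them, it contains another with probability at most
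\[
(k-1)\Big(\frac{L-1}{k-1}\Big)^2\le\frac12 .
\]
So the probability that it contains exactly one is at least half the expected number that it contains. Sum over the planes. \QED

\medskip
{\em b) Random sets of blocks.} For $x\ge0$, let $\Pi_x$ be the Poisson process of intensity $x\nu$. That is, each block $B$ is taken $\xi_B$ times, where the $\xi_B$ are independent Poisson variables of means $x\nu(B)$. When $\Pi_x$ is used as an edge set, it stands for the union of its blocks.

The next lemma says that a monotone event which is nearly additive over two halves of the sample is caused by single blocks.

\begin{lemma}\label{l:fkn}
Let $f$ be a nondecreasing $\{0,1\}$-valued function of sets of blocks. Let $\Pi',\Pi''$ be independent copies of $\Pi_{x/2}$, and put
\begin{gather*}
\theta=\E f(\Pi_x),\qquad \vep=\Pr\{f(\Pi'\cup\Pi'')\ne f(\Pi')+f(\Pi'')\},\\
\Gamma=\{B:\ \E f(\Pi_x\cup\{B\})\ge2/3\}.
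\end{gather*}
Then $\theta\le x\nu(\Gamma)+80\vep$.
\end{lemma}

{\em Proof.} We may assume $\vep\le1/80$. Let $F=f(\Pi'\cup\Pi'')$. Expand $F$ in products of Charlier polynomials of the $\xi_B$ (the Poisson chaos expansion \cite[Ch.~18]{lp}), and let $V_d$ be the squared norm of the part of degree $d$. We use two standard facts. First, the part of degree at most one is
\[
F_1=\theta+\sum_Ba_B(\xi_B-x\nu(B)),\qquad a_B=\E f(\Pi_x\cup\{B\})-\theta\in[0,1],
\]
so that $V_1=x\int a_B^2\,d\nu$. Second, $\E[F|\Pi']$ has variance $\sum_{d\ge1}2^{-d}V_d$.

Now $\vep=\E(F-f(\Pi')-f(\Pi''))^2$. This is at least the squared distance from $F$ to the space of sums $g'(\Pi')+g''(\Pi'')$, which equals $\sum_{d\ge1}(1-2^{1-d})V_d$. Therefore
\[
\E(F-F_1)^2=\sum_{d\ge2}V_d\le2\vep .
\]
With $\theta'=\E f(\Pi')$ we have $\theta'^2\le\vep$ and $\theta\le2\theta'+\vep$, so $\theta^2\le9\vep$. As $F$ has variance $\theta-\theta^2$, we obtain $\theta\le V_1+11\vep$.

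Because $F$ is an integer,
\[
\exp\Big(-x\int(1-\cos2\pi a_B)\,d\nu\Big)=\big|\E e^{2\pi iF_1}\big|\ge\E\cos2\pi(F_1-F)\ge1-40\vep .
\]
Hence $x\int(1-\cos2\pi a_B)\,d\nu\le80\vep$. Outside $\Gamma$ we have $a_B<2/3$, and so $1-\cos2\pi a_B\ge3a_B^2$. It follows that $V_1\le x\nu(\Gamma)+27\vep$. \QED

Let $r(x)=\E\,w(M(\Pi_x))$ be the rate decodable from a random sample of about $x$ outputs. A code can keep $r(x)/x$ near $1$ at one scale $x$ by using one unit of capacity. The key lemma says that each further scale needs further capacity.

\begin{lemma}\label{l:scales}
If $\cX$ is a set of at most $\sqrt L$ distinct powers of two, then
\[
\sum_{x\in\cX}\frac{r(x)}{x}\le560\,\lambda .
\]
\end{lemma}

{\em Proof.} Put $h(x)=\E\,\sH(Z_{\Pi_x})$ and $\varphi(x)=(2h(x)-r(x))/x$. Since $r(x)\le h(x)\le\lambda x$, we have $0\le\varphi\le2\lambda$. For independent copies $\Pi,\Pi'$ of $\Pi_x$, define
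\begin{align*}
I(x)&=\E\,\sI(Z_\Pi;Z_{\Pi'})=2h(x)-h(2x),\\
\alpha(x)&=\E\,w\big(M(\Pi)\cap M(\Pi')\big),\\
\beta(x)&=\E\,w\big(M(\Pi\cup\Pi')\setminus(M(\Pi)\cup M(\Pi'))\big).
\end{align*}
Then $r(2x)=2r(x)-\alpha(x)+\beta(x)$, and $\alpha(x)\le I(x)$ by (\ref{basic}). Consequently
\begin{equation}\label{drop}
2x(\varphi(x)-\varphi(2x))=2I(x)-\alpha(x)+\beta(x)\ge\max\{I(x),\ \alpha(x)+\beta(x)\}.
\end{equation}

Fix $x$. For each message $m$, apply Lemma \ref{l:fkn} to the indicator of $m\in M(\cdot)$, obtaining $\theta_m,\vep_m,\Gamma_m$. We have
\[
\sum_m w_m\theta_m=r(x),\qquad \sum_m w_m\vep_m=\alpha(x/2)+\beta(x/2).
\]
Let $\Gamma'_m$ consist of the blocks of $\Gamma_m$ that have a neighbor in $\Gamma_m$, and let $\Gamma''_m$ be the rest of $\Gamma_m$. With $y'_m=x\nu(\Gamma'_m)$ and $y''_m=x\nu(\Gamma''_m)$, and since $\theta_m\le1$,
\begin{equation}\label{split}
\theta_m\le\min\{1,y'_m\}+y''_m+80\vep_m .
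\end{equation}
Below, $\Pi,G,G'$ are independent copies of $\Pi_x$, and we use $1-e^{-y}\ge\frac12\min\{1,y\}$.

{\em Blocks with a neighbor.} Consider the random message set
\[
U=M(G'\cup\Pi)\cap\bigcup_{B\in\Pi}J_G(B).
\]
With probability $1-e^{-y'_m}$, the sample $\Pi$ contains a block $B\in\Gamma'_m$. Given $\Pi$, fix such a $B$ and a neighbor $B'\in\Gamma_m$. Both $G\cup B$ and $G\cup B'$ determine $m$ with probability at least $1/3$. Independently, $G'\cup B$ determines $m$ with probability at least $2/3$. Hence $\Pr\{m\in U\}\ge\frac19\min\{1,y'_m\}$.

On the other hand, for every realization,
\[
w(U)=\sH(U|Z_G)+\sI(U;Z_G)\le\sum_{B\in\Pi}\sH(J_G(B)|Z_G)+\sI(Z_{G'\cup\Pi};Z_G).
\]
The last term has mean at most $I(2x)$. By Lemma \ref{l:three}(i),
\begin{equation}\label{rep}
\sum_mw_m\min\{1,y'_m\}\le36\lambda x/L+9I(2x).
\end{equation}

{\em Blocks without a neighbor.} Let $\Sigma$ be an independent Poisson process of patches with intensity $\sqrt L\,x\nu^*$. It contains many blocks but little entropy: by Lemma \ref{l:three}(ii),
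\[
\E\,\sH(Z_\Sigma)\le3\lambda x/\sqrt L .
\]
By Lemma \ref{l:three}(iii), some patch of $\Sigma$ has a block in $\Gamma''_m$ with probability at least $1-\exp(-\sqrt L\,y''_m/2)$. Therefore
\[
\Pr\{m\in M(G\cup\Sigma)\}\ge\tfrac16\min\{1,\sqrt L\,y''_m\}.
\]
Call $m$ {\em light} if $\sqrt L\,y''_m<1$, and {\em heavy} otherwise. Since $\E\,\sH(Z_{G\cup\Sigma})\le4\lambda x$, the first inequality of (\ref{basic}) gives
\begin{equation}\label{light}
\sum_{m\ \mathrm{light}}w_my''_m\le24\lambda x/\sqrt L .
\end{equation}
A heavy message lies in $M(\Pi)\cap M(G\cup\Sigma)$ with probability at least $\theta_m/6$. The second inequality of (\ref{basic}) gives
\begin{equation}\label{heavy}
\sum_{m\ \mathrm{heavy}}w_m\theta_m\le6\,\E\,\sI(Z_\Pi;Z_{G\cup\Sigma})\le6I(x)+18\lambda x/\sqrt L .
\end{equation}

Use (\ref{heavy}) for the heavy messages and (\ref{split})--(\ref{light}) for the light ones. Then (\ref{drop}), at $x/2$, $x$ and $2x$, yields
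\[
\frac{r(x)}x\le80\big(\varphi(x/2)-\varphi(4x)\big)+\frac{78\lambda}{\sqrt L}.
\]
By (\ref{drop}), $\varphi$ is nonincreasing along the powers of two. The sum over $\cX$ is thus at most $80\cdot3\cdot2\lambda+78\lambda\le560\lambda$. \QED

\medskip
{\em c) The lower bound in (\ref{main1}).} Put $L=(p2^p)^2$. We shall choose a large power of two $Q\ge16p4^p$, and then a large $N$.

List the nonempty subsets of $\Phi$ in order of nondecreasing size, and set $u_T=Q^l$ if $T$ is the $l$-th. Let $Y_T$ be independent memoryless sources of entropies $u_T$, and let $X_s=(Y_T: s\in T)$. Then $\sigma(S)=\sum_{\emptyset\ne T\subset S}u_T$, so
\begin{equation}\label{sig}
u_T\le\sigma(T)\le2u_T,\qquad\sigma(S)\le2u_T/Q\quad(S\subsetneq T).
\end{equation}

Make each source node the input node of its own bank. Call a set of outputs {\em admissible} if it is a union of blocks from distinct copies in one bank. For every tuple $(K_s)_{s\in\Phi}$, with $K_s$ admissible in the bank of $s$ and $(|K_s|)_s\in\SW$, create a sink that observes all the $K_s$. By Lemma \ref{l:cut}, this sink has $\rho_t(S)\ge\sum_{s\in S}|K_s|$. So the source is feasible.

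Suppose that it is separable with factor $\lambda$; we may assume $\lambda\le4^p$. Let $r_s$ be the function $r$ for the bank of $s$. Fix $T$ with $|T|\ge2$, an integer $b$ with $1\le 2^b\le|T|$, and $A\subset T$ with $|A|=2^b$. Put
\[
x_s=\begin{cases}
x_{T,b}:=4u_T/2^b & (s\in A),\\
4u_T/Q & (s\in T\setminus A),\\
2H_0 & (s\notin T).
\end{cases}
\]
By (\ref{sig}), the vector $(x_s/2)_s$ lies in $\SW$. Moreover $Q\le x_s\le4H_0$.

Draw $K_s$ as $\Pi_{x_s}$ in the bank of $s$. The sum of the sizes of its blocks has mean $x_s$ and variance at most $k^Lx_s$. By Chebyshev's inequality it is below $x_s/2$ with probability at most $4k^L/Q$. Two of the blocks fall in the same copy with probability at most $x_s^2/N$. For $Q$ and then $N$ large enough, $(K_s)_s$ is therefore the tuple of a sink with probability at least $1/2$.

For such a sink, (F) gives
\[
\sum_{s\in T}w(M(K_s))\ge R^t(T)\ge u_T .
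\]
Hence $\sum_{s\in T}r_s(x_s)\ge u_T/2$. The sources in $T\setminus A$ contribute at most $4p\lambda u_T/Q\le u_T/4$, so
\[
\sum_{s\in A}r_s(x_{T,b})\ge u_T/4 .
\]
Averaging over all $A\subset T$ of size $2^b$, we find
\begin{equation}\label{perT}
\sum_{s\in T}\frac{r_s(x_{T,b})}{x_{T,b}}\ge\frac{|T|}{16}.
\end{equation}
The numbers $x_{T,b}$ are distinct powers of two, and there are at most $p2^p=\sqrt L$ of them. Sum (\ref{perT}) over $T$ and $b$, and apply Lemma \ref{l:scales} in each bank. By the convexity of $z\log z$,
\[
560\,\lambda p\ \ge\ \frac1{16}\sum_{T\subset\Phi}|T|\log|T|\ \ge\ \frac1{16}\,2^p\,\frac p2\log\frac p2 .
\]
Thus $\lambda\ge2^p\log(p/2)/18000$. Together with $\eta(p)\ge1$, this proves the lower bound in (\ref{main1}).

\medskip
{\em d) The lower bound in (\ref{main2}).} We first show that, for integers $1\le a<p$ and $L\ge2$,
\begin{equation}\label{aL}
\eta(p,q)\ge\frac{aL}{10}\qquad\text{if}\quad aL\le\frac{2^{p-a}}{p-a+1}\quad\text{and}\quad q\ge2a(2L^2)^{2L}.
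\end{equation}
Take $a$ {\em active} sources $s_1,\dots,s_a$ and $p-a$ {\em side} sources. For $1\le i\le a$ and $0\le j<L$, let $Y_{ij}$ be independent memoryless sources of entropies $k^j$. By the first condition in (\ref{aL}), we can choose distinct sets $D_{ij}$ of side sources, all of size $\lfloor(p-a)/2\rfloor$. Let $Y_{ij}$ be seen by $s_i$ and by the members of $D_{ij}$.

Join each active source, with capacity $H_0$, to the input node of one component network. For each $i$ and each block $B$ of level $j<L$, create a sink. It observes $B$ and has an edge of capacity $H_0$ from every side source outside $D_{ij}$. There are at most $a\sum_{j<L}2^jk^{2L-j}\le2ak^{2L}\le q$ sinks.

No set $D_{i'j'}$ is contained in another, so the side sources joined to this sink see everything except $Y_{ij}$. A flow of $k^j$ from $s_i$ supplies the rest. Hence the source is feasible.

The members of $D_{ij}$ have no path to this sink, and $\sigma(\{s_i\}\cup D_{ij})\ge k^j$. A separating plan must therefore deliver rate $k^j$ from $s_i$. By (F) these messages lie in $M(B)$. This holds for every $i$, so $w(M(B))\ge a|B|$.

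A message of $M(B)$ either lies in $J_\emptyset(B)$ or is determined by no neighbor of $B$. For a fixed message, the blocks of the second kind form a family as in Lemma \ref{l:three}(iii). That lemma and (\ref{basic}) give
\[
a\le\int w(M(B))\,d\nu\le\frac{4\lambda}L+2\int w(M(W))\,d\nu^*\le\frac{10\lambda}L ,
\]
which proves (\ref{aL}).

To deduce (\ref{main2}), we may assume that $\mu$, and hence $p$ and $q$, are large. If $q\le p^2$, then $\mu\le\min\{q,2p\log p\}$, and Example 1 gives $\eta(p,q)\ge\min\{q,\lfloor p/2\rfloor\}=\Omega(\mu/\log\mu)$.

Let $q>p^2$, and let $L_0$ be the largest integer with $2(2L_0^2)^{2L_0}\le\sqrt q$. Then $L_0=\Theta(\log q/\log\log q)$ and $L_0\le\log q$. There are two cases.

\begin{itemize}
\item If $L_0\le2^{p/4}$, apply (\ref{aL}) with $a=\lfloor p/2\rfloor$ and $L=L_0$. We get $\eta(p,q)=\Omega(p\log q/\log\log q)$. Here $\log q\le 2^p$, so $\mu\ge\log q$, and the bound is $\Omega(\mu/\log\mu)$.
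\item If $L_0>2^{p/4}$, then $\log\mu\ge p/4$. Apply (\ref{aL}) with $a=1$ and $L=\min\{L_0,\lfloor2^{p-1}/p\rfloor\}$. When the minimum is $L_0$, we have $\log\log q=O(p)$, so $L=\Omega((\log q)/p)$. In either event $L=\Omega(\mu/p^2)=\Omega(\mu/(\log\mu)^2)$.
\end{itemize}

\medskip
{\em 2. Direct part:}

Let $X_\Phi$ be feasible on $\cN$. We give three plans, each a union of {\em sessions}. Every session is deliverable on $\cN$ by itself, so a union of $\lambda$ sessions is deliverable on $\lambda\cN$.

Raising the capacities by a factor arbitrarily close to $1$, we may assume that they are rational. In a small enough unit, the capacities and the rates used in a) and b) are then integers, and Lemma \ref{l:lin} applies.

\medskip
{\em a) One inequality at a time.} Fix a nonempty $S\subset\Phi$ with $\rho:=\rho_{\cN}(S)>0$. We deliver to every sink messages from $S$ of total rate at least $\rho$.

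In the session with parameter $d$, each source in $S$ sends one message of rate $d$ by the code of Lemma \ref{l:lin}. The other sources are silent. The rank at sink $t$ is
\[
g_t(d)=\min_{A\subset S}\{\rho_t(A)+d\,|S\setminus A|\}.
\]
Let $A$ be a minimizer. For $s\in S\setminus A$, the sources in $S\setminus\{s\}$ account for rank at most $g_t(d)-d$. So the $d$ columns belonging to $s$ are independent modulo all the other columns, and $t$ decodes the message of $s$. We address that message to $t$. Evaluating $g_t(2d)$ at the same set $A$ shows that $t$ receives a total rate
\[
d\,|S\setminus A|\ge g_t(2d)-g_t(d).
\]

Run the sessions $d=\rho/2,\rho/4,\dots,\rho/2^J$, where $J=\lceil\log|S|\rceil+1$. We have $g_t(\rho)\ge\rho$ and $g_t(\rho/2^J)\le|S|\rho/2^J\le\rho/2$. By telescoping, every sink receives at least $\rho/2$. Running each session twice gives $R^t(S)\ge\rho_{\cN}(S)\ge\sigma(S)$. Doing this for every $S$ yields
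\begin{equation}\label{up1}
\eta(p)\le2^{p+1}(\lceil\log p\rceil+1).
\end{equation}
Nothing in this plan or in its code depends on the source statistics.

\medskip
{\em b) One source at a time.} Fix $s\in\Phi$. We deliver to every sink $t$ messages from $s$ of total rate at least $\rho_t(\{s\})$. The method is zero-forcing at the source, in the spirit of two-level multicast \cite{km}.

Ignore the sinks with $\rho_t(\{s\})=0$. For the others, let $x_t$ be the largest power of two not exceeding $\rho_t(\{s\})$. Classify the sinks by the residue of $\log x_t$ modulo $\ell=\lceil\log q\rceil+1$. Within one class the distinct values $y_1<y_2<\cdots$ of $x_t$ satisfy $y_j\ge2qy_{j-1}$; put $y_0=0$.

Let $s$ feed a vector $z$ of $\max_t x_t$ symbols into the code of Lemma \ref{l:lin}. Each sink $t$ of the class learns $A_tz$, for a matrix $A_t$ with $x_t$ independent rows. Put $z=\sum_jE_jv_j$, where $v_j$ is a message of $y_j/2$ symbols. We choose the matrices $E_1,E_2,\dots$ in turn, with the columns of $E_j$ in
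\[
V_j=\bigcap_{t':\,x_{t'}<y_j}\ker A_{t'},
\]
the intersection being over sinks of the class.

A sink with $x_t=y_j$ sees no contribution from $v_i$ for $i>j$. The contributions for $i<j$ span a space of dimension at most $y_{j-1}$, and $V_j$ has codimension at most $(q-1)y_{j-1}$. Modulo those contributions, $A_t$ has rank at least $y_j-qy_{j-1}\ge y_j/2$ on $V_j$. Over a large field, a generic $E_j$ therefore lets all these sinks decode $v_j$.

So one session gives rate $x_t/2\ge\rho_t(\{s\})/4$ to each sink of a class. Use four sessions for each class and each source. Then $R^t(S)\ge\sum_{s\in S}\rho_t(\{s\})\ge\rho_t(S)\ge\sigma(S)$, and hence
\begin{equation}\label{up2}
\eta(p,q)\le4p(\lceil\log q\rceil+1).
\end{equation}

\medskip
{\em c) One sink at a time.} For each $t$, choose $R\in\SW$ with $R(S)\le\rho_t(S)$ for all $S$, and route these rates to $t$ by the max-flow min-cut theorem. This is the single-sink scheme of \cite{han80}, and it gives the obvious bound $\eta(p,q)\le q$. With (\ref{up1}) and (\ref{up2}), the proof is complete. \QED

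\section{Examples}\label{s:ex}

\noindent{\em Example 1.}\ The following network, a variant of the basic example of index coding \cite{bk}, has $2q$ sources and $q$ sinks, and its price is $q$.

Let $Y_1,\dots,Y_q$ be independent uniform binary memoryless sources. Node $s_j$ sees $Y_j$, and node $s'_j$ sees all $Y_i$ with $i\ne j$. There are unit edges $s_j\to v$, $v\to v'$ and $v'\to t_j$, and an edge $s'_j\to t_j$ of capacity $q-1$. The source is feasible, since it suffices to send $Y_1\oplus\dots\oplus Y_q$ through $v\to v'$.

The set $S_j=\{s_j\}\cup\{s'_i:i\ne j\}$ has $\sigma(S_j)=1$, and $s_j$ is its only member with a path to $t_j$. A separating plan must therefore deliver rate $1$ from $s_j$ to $t_j$ for every $j$. By (F), all these messages are determined by the edge $v\to v'$. Hence $\lambda\ge q$.

\medskip
\noindent{\em Example 2.}\ Let all $p\ge2$ nodes see the same source, of entropy rate $H_0>0$. Then the worst price over networks is $\Theta(\log p)$.

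Only $S=\Phi$ has $\sigma(S)>0$, so Direct part a) gives the upper bound $2(\lceil\log p\rceil+1)$. For the lower bound, rescale the capacities so that $H_0$ is a large power of two in the new unit. Use the network of Converse part c) with $T=\Phi$ and $u_T=H_0$, taking $x_s=0$ for $s\notin A$. Inequality (\ref{perT}) holds for all $0\le b\le\log p$, and Lemma \ref{l:scales} gives $560\lambda p\ge(p/16)\log p$.

\section{Conditions for Separation without Loss}\label{s:exact}

We first ask which sources are separable whenever they are feasible.

\begin{theorem}\label{t:ind}
A source $X_\Phi$ is separable on every network on which it is feasible if and only if $H(X_\Phi)=\sum_{s\in\Phi}H(X_s)$. For a memoryless source, this means that its components are independent.
\end{theorem}

{\em Proof.} If the entropy rates add, then $\sigma(S)=\sum_{s\in S}H(X_s)$. Messages of rates $H(X_s)$ can then be multicast to all the sinks \cite[Remark 3.2]{han09}.

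Otherwise some $s$ has $\sigma(\{s\})<H(X_s)$. In a suitable unit there is an integer $a\ge2$ with $\sigma(\{s\})\le a$ and $a+1\le H(X_s)$. Join $s$ to a relay with capacity $a+1$, and let $a+2$ unit edges with distinct heads leave the relay. Join all the other sources, with capacity $H_0$, to a second relay. For each set $K$ of $a$ or $a+1$ of the unit edges, create a sink that observes $K$ and has an edge of capacity $H_0-|K|$ from the second relay.

The source is feasible. Indeed, $\sigma(\{s\})\le|K|$; if $s\notin S$, then $\sigma(S)\le H_0-H(X_s)\le H_0-|K|$; and every other set $S$ has $\rho_t(S)\ge H_0$.

Suppose that the source is separable. Each sink needs total rate $H_0$, hence rate $|K|$ from $s$. By (F), $w(M(K))=\sH(Z_K)=|K|$ whenever $|K|\in\{a,a+1\}$. In particular, any $a+1$ of the unit edges are independent and have entropy $1$ each.

We claim that $w(M(K))=|K|$ for all smaller nonempty $K$ as well. Assume this for size $j$, where $2\le j\le a$. Write a set $K$ of size $j-1$ as $K_1\cap K_2$ with $|K_1|=|K_2|=j$. Then
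\[
w(M(K_1)\cap M(K_2))\ge2j-\sH(Z_{K_1\cup K_2})=j-1 .
\]
These messages lie in $M(K)$, because $\sI(Z_{K_1};Z_{K_2}|Z_K)=0$. This proves the claim by downward induction.

Each of the $a+2$ unit edges thus determines messages of rate $1$. These message sets are pairwise disjoint by (\ref{basic}). But all of them cross an edge of capacity $a+1$, a contradiction. \QED

\medskip
Next consider the notion of separation in \cite[Remark 5.2]{han09}, where every message goes to every sink. Call $X_\Phi$ {\em separable at a common rate} on $\cN$ if some $R\ge0$ satisfies
\begin{equation}\label{common}
\sigma(S)\le R(S)\le\rho_{\cN}(S)\qquad(\forall S\subset\Phi).
\end{equation}
Han showed that feasibility implies (\ref{common}) when $\rho_{\cN}$ is a polymatroid, and asked whether separability implies the polymatroid property. He noted that a particular source may satisfy (\ref{common}) without it. When separability is required of all feasible sources, the answer is yes.

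\begin{theorem}\label{t:poly}
Every source that is feasible on $\cN$ is separable at a common rate on $\cN$ if and only if $\rho_{\cN}$ is a polymatroid.
\end{theorem}

{\em Proof.} Sufficiency is Han's result \cite[Lemma 5.1]{han09}. For necessity, note that $\rho=\rho_{\cN}$ is nondecreasing and vanishes on $\emptyset$. Let $A,B\subset\Phi$ be nonempty. Take independent memoryless sources $Y$ and $Y'$ of entropies $\rho(A\cap B)$ and $\rho(A\cup B)-\rho(A\cap B)$. Let $Y$ be seen by the nodes of $A\cap B$, and $Y'$ by those of $A\cup B$.

Then $\sigma(S)$ equals $\rho(A\cup B)$ if $S\supset A\cup B$. Otherwise it equals $\rho(A\cap B)$ if $S\supset A\cap B$, and $0$ in the remaining cases. So the source is feasible. A vector $R$ satisfying (\ref{common}) now gives
\[
\rho(A)+\rho(B)\ge R(A)+R(B)=R(A\cap B)+R(A\cup B)\ge\rho(A\cap B)+\rho(A\cup B).
\]
Thus $\rho$ is submodular. \QED

\begin{remark}
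There is no analogue of Theorem \ref{t:main} for separation at a common rate. Let two nodes see the same source, and join each of them to a different sink by an edge of capacity $H_0>0$. This pair is feasible, but $\rho_{\cN}$ vanishes on both singletons. So (\ref{common}) fails however much the capacities are raised. The price becomes finite only when each sink may have its own rate vector. \QED
\end{remark}

\end{document}
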